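# A two-step inertial viscosity algorithm without contractivity, and a sharp dimension threshold for bilevel problems with a nonconvex outer objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** We remove the contraction hypothesis from the strong convergence theorem of Sae-jia and Suantai for their two-step inertial viscosity algorithm in Hilbert spaces. The viscosity mapping $f$ need only be continuous and satisfy a growth condition, with $I-f$ of class $(S)_+$; the last property is automatic in finite dimensions. The inertial terms must be of smaller order than the viscosity weights, a correction that the original theorem also needs. Under these assumptions the iterates are relatively compact. For every admissible family of nonexpansive mappings they converge strongly to a limit independent of the starting points if and only if $I-f$ is strictly pseudomonotone. We then treat bilevel problems with a convex inner level and a possibly nonconvex outer objective whose gradient is Lipschitzian, dissipative and of class $(S)_+$. If this objective is $C^3$ and the inner solution set has dimension at most three, every cluster point is stationary. In dimension four this fails for a suitable $C^\infty$ objective and admissible parameters. In $\mathbb R^m$, the whole sequence converges for almost every linear perturbation of the outer objective.

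**Keywords:** two-step inertial algorithm; viscosity approximation; bilevel optimization; nonconvex outer objective; Morse–Sard theorem

**Mathematics Subject Classification:** 47H09, 47J25, 65K10, 90C26

## 1. Introduction

A training problem in data classification may have many minimizers, and a second criterion is then used to choose among them. This leads to a bilevel problem in a real Hilbert space $\mathcal H$. Its *outer* level is
$$\min_{u\in\Lambda}\phi(u),\tag{1.1}$$
where $\Lambda$ is the solution set of the *inner* level
$$\min_{u\in\mathcal H}\{\varphi(u)+\psi(u)\}.\tag{1.2}$$
Here $\varphi$ is convex with an $L_\varphi$-Lipschitzian gradient, and $\psi$ is proper, convex and lower semicontinuous. For $t\in(0,2/L_\varphi)$, the mapping $T=\operatorname{prox}_{t\psi}(I-t\nabla\varphi)$ is nonexpansive and its fixed point set $\mathfrak F(T)$ equals $\Lambda$. A point $u\in\Lambda$ is *stationary* if
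$$\langle\nabla\phi(u),v-u\rangle\ge0,\quad\forall v\in\Lambda.\tag{1.3}$$
Equivalently, $u=P_\Lambda f(u)$, where $f=I-s\nabla\phi$ and $s>0$.

We first recall some methods for selecting a fixed point. In 1967, Halpern [2] introduced the iteration
$$u_{n+1}=\iota_nu_0+(1-\iota_n)Tu_n.\tag{1.4}$$
In 2000, Moudafi [3] replaced the anchor by a contraction $f$:
$$u_{n+1}=\iota_nf(u_n)+(1-\iota_n)Tu_n.\tag{1.5}$$
Under suitable conditions, (1.5) converges strongly to the solution of $u=P_{\mathfrak F(T)}f(u)$. Later, Suzuki [4] admitted Meir–Keeler contractions, and Takahashi [5] treated countable families $\{T_n\}$. The related hybrid steepest descent method of Yamada [6] uses a strongly monotone Lipschitzian operator. Yamada and Ogura [7] also studied paramonotone operators in finite dimensions.

For (1.1) with $\phi$ strongly convex, Sabach and Shtern [8] used (1.5) to obtain BiG-SAM, and Shehu et al. [9] added an inertial step. In 2024, Sae-jia and Suantai [1] proposed the scheme
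$$\begin{cases}v_n=u_n+\theta_n(u_n-u_{n-1})+\zeta_n(u_{n-1}-u_{n-2}),\\ w_n=\iota_nf(v_n)+(1-\iota_n)T_nv_n,\\ u_{n+1}=(1-\lambda_n-\delta_n)v_n+\lambda_nT_nw_n+\delta_nT_nv_n.\end{cases}\tag{1.6}$$
Their main theorem asserts strong convergence when $f$ is a contraction, and their bilevel theorem assumes that $\phi$ is strongly convex.

Merely convex outer objectives were treated by Solodov [10] and by Merchav et al. [11], among others. For nonconvex outer objectives, Cao et al. [12] and, very recently, Merchav and Sabach [13] proved complexity bounds for approximate stationarity of other methods. Our question is different: where does the whole sequence of iterates accumulate?

We answer this question for (1.6) without assuming that $f$ is contractive or that $I-f$ is monotone. Under Assumption 3.1 and conditions (C1)–(C4) below, we prove the following.

- The iterates are relatively compact, and strict pseudomonotonicity of $I-f$ is exactly the condition under which the conclusion of [1, Theorem 3.1] holds for all admissible families (Theorems 3.3 and 3.4).
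- For $C^3$ outer objectives satisfying Assumption 3.7, all cluster points are stationary when $\dim\Lambda\le3$. No error bound is needed (Theorem 3.9).
- The number three cannot be increased, even for $C^\infty$ objectives and without inertia (Theorem 3.10).

To our knowledge, these results are new. Several of the tools have precedents. Lemma 2.6 is a variant of Maingé's lemma [14]. The Moreau envelope was used as a Lyapunov function by Davis and Drusvyatskiy [15], and Sard-type hypotheses are familiar from stochastic approximation [16]. Our counterexample starts from Whitney's arc [17]. The same dimension threshold is known for critical values of distance functions, by Ferry [18] and Fu [19]. Counterexamples built from nested convex sets appear in Bolte and Pauwels [20], and generic linear perturbations are studied in [21].

Section 2 collects definitions and lemmas. Section 3 contains the convergence theorems and the counterexample. Section 4 applies the results to a classification model, and Section 5 concludes.

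## 2. Materials and methods

For a nonempty closed convex set $C\subset\mathcal H$, let $P_C$ be the metric projection and let
$$N_C(p)=\{\nu:\langle\nu,y-p\rangle\le0,\ \forall y\in C\}$$
be the normal cone at $p\in C$. Thus $p=P_Cx$ if and only if $x-p\in N_C(p)$. The dimension of $C$ is that of its affine hull. Closed balls are denoted by $B[x,r]$.

If $\gamma,\delta,\lambda\ge0$ have sum one, then
$$\|\gamma x+\delta y+\lambda z\|^2\le\gamma\|x\|^2+\delta\|y\|^2+\lambda\|z\|^2-\gamma\delta\|x-y\|^2.\tag{2.1}$$
If $\nabla\phi$ is $L$-Lipschitzian, then
$$|\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle|\le\tfrac L2\|y-x\|^2.\tag{2.2}$$

**Definition 2.1.** [22] Let $T,T_n:\mathcal H\to\mathcal H$ be nonexpansive, with $\emptyset\ne\mathfrak F(T)\subset\bigcap_n\mathfrak F(T_n)$. The family $\{T_n\}$ satisfies *NST-condition (I) with $T$* if, for every bounded sequence $\{x_n\}$,
$$\|x_n-T_nx_n\|\to0\ \Rightarrow\ \|x_n-Tx_n\|\to0.$$

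This implication also holds along subsequences, since the missing terms can be filled in with a fixed point of $T$.

**Definition 2.2.** [23, 24] A mapping $A:\mathcal H\to\mathcal H$ is of *class $(S)_+$* if $x_k\rightharpoonup x$ and $\limsup_k\langle Ax_k,x_k-x\rangle\le0$ imply $x_k\to x$. It is *strictly pseudomonotone on $C$* if, for distinct $x,y\in C$,
$$\langle Ax,y-x\rangle\ge0\ \Rightarrow\ \langle Ay,y-x\rangle>0.$$

**Lemma 2.3.** [25] *If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $\|x_k-Tx_k\|\to0$, then $Tx=x$.*

**Lemma 2.4.** [26] *Let $\varphi,\psi$ be as in (1.2), with $\Lambda\neq\emptyset$. Let $t_n,t\in(0,2/L_\varphi)$ and $t_n\to t$. Then $T_n=\operatorname{prox}_{t_n\psi}(I-t_n\nabla\varphi)$ satisfies NST-condition (I) with $T=\operatorname{prox}_{t\psi}(I-t\nabla\varphi)$.*

The next lemma records Sard's theorem and a consequence of the area formula.

**Lemma 2.5.** [27, 28]

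1. *The critical values of a $C^d$ function $\mathbb R^d\to\mathbb R$ form a Lebesgue null set.*
2. *If $G:\mathbb R^m\to\mathbb R^m$ is Lipschitzian, then $G^{-1}(y)$ is at most countable for almost every $y$.*

**Lemma 2.6.** *Let $\{V_n\}$ be a bounded real sequence with $\limsup_n(V_{n+1}-V_n)\le0$. Let $\alpha_n>0$ and $\sum_n\alpha_n=\infty$. Suppose that $\ell=\limsup V_n$, or that $\liminf V_n<\ell<\limsup V_n$. Then there is a subsequence such that*
$$V_{n_k}\to\ell\quad\text{and}\quad\liminf_k\frac{V_{n_k+1}-V_{n_k}}{\alpha_{n_k}}\ge0.$$

*Proof.* Otherwise there are $\varepsilon>0$ and $N$ such that $V_{n+1}\le V_n-\varepsilon\alpha_n$ whenever $n\ge N$ and $|V_n-\ell|\le\varepsilon$. If $V_n\to\ell$, this contradicts $\sum\alpha_n=\infty$. Hence $\liminf V_n<\ell$.

Decrease $\varepsilon$ and increase $N$ so that $\liminf V_n<\ell-\varepsilon$ and $V_{n+1}\le V_n+\varepsilon/2$ for $n\ge N$. Some $n\ge N$ satisfies $V_n<\ell-\varepsilon$. By induction, $V_m\le\ell-\varepsilon/2$ for all $m\ge n$. This contradicts $\ell\le\limsup V_n$. □

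The last two lemmas are responsible for the dimension threshold.

**Lemma 2.7.** *Let $E\subset\mathbb R^2$ and $h:E\to\mathbb R$ satisfy $|h(x)-h(y)|\le C\|x-y\|^2$ for all $x,y\in E$. Then $h(E)$ is a null set.*

*Proof.* Splitting $E$ into bounded pieces and extending $h$ by continuity, we may assume that $E$ is compact. Let $E_r$ be its closed $2r$-neighborhood, and fix $m\in\mathbb N$. Consider the squares of a grid of side $r$ that meet $E$, and divide each into $m^2$ equal subsquares. Call a square *full* if all its subsquares meet $E$.

In a full square, any two points of $E$ are joined by a chain in $E$ with at most $2m$ steps, each of length at most $\sqrt5\,r/m$. The oscillation of $h$ there is therefore at most $10Cr^2/m$.

In any other square, the oscillation is at most $2Cr^2$. Such a square contains a subsquare lying in $E_r\setminus E$, so these squares have total area at most $m^2|E_r\setminus E|$. Consequently,
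$$|h(E)|\le\frac{10C}{m}|E_r|+2Cm^2|E_r\setminus E|.$$
Let $r\to0$ and then $m\to\infty$. □

**Lemma 2.8.** *There is a continuous path $\Gamma:[0,1]\to\mathbb R^4$ with $0<\|\Gamma\|\le1$, with $\|\Gamma\|$ nonincreasing, and with distinct endpoints $y_0=\Gamma(0)$ and $y_1=\Gamma(1)$, such that*
$$\langle x,x'\rangle\le\|x\|^2\quad\forall x,x'\in\Gamma([0,1]),\qquad\langle y_1,y_0\rangle=\|y_1\|^2.\tag{2.3}$$

*Proof.* We begin with Whitney's construction [17]. Let $Q=[0,1]^3$, and let $e_0,e_1$ be the centers of two opposite faces. Choose eight disjoint cubes $Q_i=J_i(Q)\subset\operatorname{int}Q$, where each $J_i$ is a homothety of ratio $2/5$. Choose disjoint polygonal arcs $L_0,\dots,L_8$ as follows:

- $L_0$ joins $e_0$ to $J_1e_0$;
- $L_i$ joins $J_ie_1$ to $J_{i+1}e_0$ for $1\le i\le7$;
- $L_8$ joins $J_8e_1$ to $e_1$.

Apart from their endpoints, the arcs lie in $\operatorname{int}Q\setminus\bigcup_iQ_i$.

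Divide $[0,1]$ into $17$ equal intervals. The contraction principle gives a continuous pair $(g,h):[0,1]\to Q\times[0,1]$ running from $(e_0,0)$ to $(e_1,1)$, with $h$ nondecreasing, that has the following structure. On interval $2i+1$, $g$ traverses $L_i$ and $h=i/8$. On interval $2i$, the pair is a time-rescaled copy of $(J_ig,(i-1+h)/8)$.

There is $c_0>0$ such that $\|g(t)-g(t')\|\ge c_0$ whenever $h(t)\ne h(t')$ and $t,t'$ do not lie in a common even interval. For nonadjacent intervals, this follows from the disjointness of the corresponding arcs and cubes. If $t$ is in interval $2i+1$ and $t'$ is in interval $2i$, then $h(t')\ne i/8$ forces
$$g(t')\in J_i(L_0\cup\dots\cup L_7\cup Q_1\cup\dots\cup Q_8).$$
This compact set is disjoint from $L_i$. The other adjacent case is symmetric.

Now let $h(t)\ne h(t')$. Rescale as long as the two points lie in a common even interval. If this happens $k$ times, then $|h(t)-h(t')|\le8^{-k}$ and $\|g(t)-g(t')\|\ge c_0(2/5)^k$. Thus
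$$|h(t)-h(t')|\le\big(\|g(t)-g(t')\|/c_0\big)^q,\qquad q=\frac{\log8}{\log(5/2)}>2.$$

Put $\omega=(g,1)/\|(g,1)\|\in\mathbb R^4$. The map $x\mapsto(x,1)/\|(x,1)\|$ is bi-Lipschitz on $Q$, and $\langle\omega(t),\omega(t')\rangle>0$. Hence, for some $c_1>0$,
$$-\log\langle\omega(t),\omega(t')\rangle\ge\tfrac12\|\omega(t)-\omega(t')\|^2\ge c_1|h(t)-h(t')|^{2/q}.$$
Since $2/q<1$, the quotient
$$\frac{-\log\langle\omega(t),\omega(t')\rangle}{h(t')-h(t)},\qquad h(t')>h(t),$$
tends to infinity as its denominator tends to zero. It therefore attains a minimum $\varepsilon>0$ at some pair $t_0<t_1$.

Define $\Gamma(t)=e^{-\varepsilon h(t)}\omega(t)$ on $[t_0,t_1]$. The inequality $\langle\Gamma(t),\Gamma(t')\rangle\le\|\Gamma(t)\|^2$ reads
$$\langle\omega(t),\omega(t')\rangle\le e^{-\varepsilon(h(t)-h(t'))}.$$
It is trivial if $h(t)\le h(t')$, and otherwise it follows from the choice of $\varepsilon$. Equality holds for $(t,t')=(t_1,t_0)$, and $\|\Gamma(t_0)\|>\|\Gamma(t_1)\|$. Reparametrize by $[0,1]$. □

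## 3. Results

Throughout this section, $A=I-f$, and $f:\mathcal H\to\mathcal H$ satisfies the following assumption.

**Assumption 3.1.**

1. *$f$ is continuous.*
2. *There are $\tau<1$ and $D>0$ such that $\|f(x)\|\le D(1+\|x\|)$ and $\langle f(x),x\rangle\le\tau\|x\|^2+D$ for all $x$.*
3. *$A$ is of class $(S)_+$.*

Every contraction satisfies Assumption 3.1. So does the sum of a contraction and a continuous mapping with relatively compact range. Part (3) always holds if $\dim\mathcal H<\infty$.

---

**Algorithm 1** Two-step inertial viscosity algorithm

**Initialize:** Take $u_1,u_0,u_{-1}\in\mathcal H$, $\mu_n\ge0$, $\rho_n\le0$, $\eta_n\ge0$ and $\lambda_n,\delta_n,\iota_n\in(0,1)$.

**For** $n\ge1$: **Set**
$$\theta_n=\min\Big\{\mu_n,\frac{\eta_n\lambda_n}{\|u_n-u_{n-1}\|}\Big\},\qquad\zeta_n=\max\Big\{\rho_n,\frac{-\eta_n\lambda_n}{\|u_{n-1}-u_{n-2}\|}\Big\},$$
taking $\theta_n=\mu_n$ or $\zeta_n=\rho_n$ when the corresponding denominator vanishes.

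**Compute** $v_n,w_n,u_{n+1}$ by (1.6).

---

The control conditions are:

- **(C1)** $\eta_n/\iota_n\to0$;
- **(C2)** $\iota_n\to0$ and $\sum_n\iota_n=\infty$;
- **(C3)** $\lambda_n>a>0$;
- **(C4)** $0<b<\delta_n<\lambda_n+\delta_n<c<1$.

Conditions (C2)–(C4) are those of [1]. Condition (C1) and the denominator in $\zeta_n$ correct the printed version, as explained in Remark 3.6.

We first estimate a single step.

**Lemma 3.2.** *Let $S$ be nonexpansive, $p\in\mathfrak F(S)$, $v\in\mathcal H$ and $\iota\in[0,1]$. Let $\gamma,\delta,\lambda\ge0$ have sum one, with $\gamma\delta\ge2\beta>0$. Put*
$$v^+=\gamma v+\delta Sv+\lambda S(\iota f(v)+(1-\iota)Sv).$$
*If $M\ge\max\{\|v-p\|,\|Av\|\}$, then*
$$\|v^+-p\|^2\le\|v-p\|^2-\beta\|v-Sv\|^2-2\lambda\iota\langle Av,v-p\rangle+(9+4/\beta)M^2\iota^2.$$

*Proof.* Let $r=\|v-Sv\|\le2M$. Then $\|f(v)-Sv\|\le3M$, and
$$\langle f(v)-Sv,Sv-p\rangle=-\langle Av,v-p\rangle+\langle Av+Sv-p,v-Sv\rangle\le-\langle Av,v-p\rangle+2Mr.$$
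By (2.1) and nonexpansiveness,
$$\begin{aligned}\|v^+-p\|^2&\le(1-\lambda)\|v-p\|^2+\lambda\|Sv-p+\iota(f(v)-Sv)\|^2-2\beta r^2\\&\le\|v-p\|^2-2\beta r^2-2\lambda\iota\langle Av,v-p\rangle+4\iota Mr+9M^2\iota^2.\end{aligned}$$
Finally, $4\iota Mr\le\beta r^2+4M^2\iota^2/\beta$. □

We can now prove the main convergence theorem.

**Theorem 3.3.** *Let $\{T_n\}$ satisfy NST-condition (I) with $T$, as in Definition 2.1, and put $F=\mathfrak F(T)$. Suppose that Assumption 3.1 and (C1)–(C4) hold. Let $\{u_n\}$ be generated by Algorithm 1, and let $\Omega$ be its set of strong cluster points. Then:*

1. *$\{u_n\}$ is relatively compact, and $\Omega$ is a connected subset of $F$.*
2. *If $u_n\to u$, then $u=P_Ff(u)$.*
3. *If some $u\in F$ satisfies $\langle Ax,x-u\rangle>0$ for all $x\in F\setminus\{u\}$, then $u_n\to u$.*
4. *If $A$ is strictly pseudomonotone on $F$, then $u=P_Ff(u)$ has a unique solution, and $\{u_n\}$ converges strongly to it.*

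*Proof.* Put $\alpha_n=\lambda_n\iota_n$, $\beta=b(1-c)/2$ and $r_n=\|v_n-T_nv_n\|$. Then $\sum\alpha_n=\infty$, $\iota_n^2=o(\alpha_n)$, and
$$\|v_n-u_n\|\le2\eta_n=o(\alpha_n).$$

First, we show that $\{u_n\}$ is bounded. Fix $p\in F$. By Assumption 3.1(2), there are $\kappa,D_1>0$ such that, for all $x$,
$$\langle Ax,x-p\rangle\ge\kappa\|x-p\|^2-D_1,\qquad\max\{\|x-p\|,\|Ax\|\}^2\le D_1(1+\|x-p\|^2).$$
Also, $\|v_n-p\|^2\le(1+2\eta_n)\|u_n-p\|^2+2\eta_n+4\eta_n^2$. For large $n$, Lemma 3.2 gives
$$\begin{aligned}\|u_{n+1}-p\|^2&\le(1-\kappa\alpha_n)\|v_n-p\|^2+3D_1\alpha_n\\&\le(1-\kappa\alpha_n/2)\|u_n-p\|^2+(3D_1+1)\alpha_n.\end{aligned}$$
Hence $\{u_n\}$, $\{v_n\}$ and $\{Av_n\}$ are bounded. Applying Lemma 3.2 again, we obtain
$$\|u_{n+1}-p\|^2\le\|u_n-p\|^2-\beta r_n^2-2\alpha_n\langle Av_n,v_n-p\rangle+o(\alpha_n),\tag{3.1}$$
uniformly for $p$ in bounded subsets of $F$.

Let $K\subset F$ be nonempty, compact and convex. Take $p=P_Ku_n$ in (3.1), and apply Lemma 2.6 to $V_n=\operatorname{dist}(u_n,K)^2$. Along some subsequence, $V_n\to\limsup_mV_m$ and
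$$\beta r_n^2+2\alpha_n\langle Av_n,v_n-P_Ku_n\rangle\le o(\alpha_n).$$
In particular, $r_n\to0$ along this subsequence. By the NST-condition, the same subsequence satisfies
$$V_n\to\limsup_mV_m,\qquad\|v_n-Tv_n\|\to0,\qquad\limsup\langle Av_n,v_n-P_Ku_n\rangle\le0.\tag{3.2}$$

(1) Let $\mathcal H_0$ be the closed linear span of $\{u_n\}$ and one point of $F$. Choose a dense sequence in $F\cap\mathcal H_0$, and let $K_i$ be the convex hull of its first $i$ terms. The numbers
$$E_i=\limsup_n\operatorname{dist}(u_n,K_i)^2$$
decrease to some $E\ge0$. We claim that $E=0$.

By (3.2), we can choose $n_1<n_2<\cdots$ such that, with $p_i=P_{K_i}u_{n_i}$,
$$\big|\|u_{n_i}-p_i\|^2-E_i\big|\le\tfrac1i,\qquad\|v_{n_i}-Tv_{n_i}\|\le\tfrac1i,\qquad\langle Av_{n_i},v_{n_i}-p_i\rangle\le\tfrac1i.\tag{3.3}$$
Passing to a subsequence, assume that $u_{n_i}\rightharpoonup x$. Then $v_{n_i}\rightharpoonup x$, and $x\in F\cap\mathcal H_0$ by Lemma 2.3.

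For fixed $l$, put $q_i=P_{K_l}u_{n_i}$. We have
$$\|u_{n_i}-x\|^2\le\|u_{n_i}-q_i\|^2-2\langle u_{n_i}-x,x-q_i\rangle.$$
The last term tends to zero because $K_l$ is compact. Thus $\limsup_i\|u_{n_i}-x\|^2\le E_l$ for every $l$, so this upper limit is at most $E$.

The points $x_i=P_{K_i}x$ converge to $x$. The projection inequality and (3.3) now yield
$$\limsup_i\|p_i-x_i\|^2\le\limsup_i\big(\|u_{n_i}-x_i\|^2-\|u_{n_i}-p_i\|^2\big)\le E-E=0.$$
Therefore $p_i\to x$, and (3.3) implies $\limsup_i\langle Av_{n_i},v_{n_i}-x\rangle\le0$. Property $(S)_+$ gives $v_{n_i}\to x$. Hence $E=\lim_i\|u_{n_i}-p_i\|^2=0$.

It follows that $\{u_n\}$ is totally bounded and that $\Omega\subset F$. If $u_{n_k}\to x$, then (3.1) with $p=x$ gives $u_{n_k+1}\to x$. Thus $\|u_{n+1}-u_n\|\to0$. A relatively compact sequence with vanishing steps has a connected cluster set, which proves (1).

(2) By (1), $u\in F$. If $\langle Au,u-p\rangle>0$ for some $p\in F$, then (3.1) and $\sum\alpha_n=\infty$ force $\|u_n-p\|^2\to-\infty$. Hence $-Au\in N_F(u)$, that is, $u=P_Ff(u)$.

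(3) Apply (3.2) with $K=\{u\}$ and pass to a convergent subsequence. Its limit $x\in\Omega$ satisfies
$$\|x-u\|=\limsup_n\|u_n-u\|,\qquad\langle Ax,x-u\rangle\le0.$$
Hence $x=u$, and so $u_n\to u$. This argument uses the hypothesis only for $x\in\Omega\setminus\{u\}$.

(4) The set $K=\overline{\operatorname{conv}}\,\Omega\subset F$ is compact. Schauder's theorem gives $u\in K$ with $u=P_Kf(u)$, so that $\langle Au,x-u\rangle\ge0$ on $K$. Strict pseudomonotonicity gives $\langle Ax,x-u\rangle>0$ on $\Omega\setminus\{u\}$. By the proof of (3), $u_n\to u$, and (2) shows that $u=P_Ff(u)$.

A second solution $u'\ne u$ would satisfy both $\langle Au',u'-u\rangle>0$ and $\langle Au',u-u'\rangle\ge0$, which is impossible. □

The condition in part (4) is exact in the following sense.

**Theorem 3.4.** *Let $f$ satisfy Assumption 3.1, and fix parameters satisfying (C1)–(C4). The following are equivalent:*

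1. *For every $T$ and every family $\{T_n\}$ satisfying NST-condition (I) with $T$, all sequences generated by Algorithm 1 converge strongly to one and the same point.*
2. *$I-f$ is strictly pseudomonotone on $\mathcal H$.*

*Proof.* Theorem 3.3 shows that (2) implies (1). If (2) fails, there are $x\ne y$ with $\langle Ax,y-x\rangle\ge0$ and $\langle Ay,x-y\rangle\ge0$. Take $T_n=T=P_{[x,y]}$. Then $T(x-\iota_nAx)=x$ and $T(y-\iota_nAy)=y$. Both constant sequences, $u_n\equiv x$ and $u_n\equiv y$, are therefore generated by the algorithm. □

**Remark 3.5.** If $f$ is a contraction, then $I-f$ is strongly monotone. Theorem 3.3(4) therefore contains the corrected form of [1, Theorem 3.1]. It also applies to
$$f(x)=x-k(x)(x-x_0)$$
for every continuous $k:\mathcal H\to[1,3]$. In this example, $f$ need not be Lipschitzian and $I-f$ need not be monotone.

**Remark 3.6.** In [1], the denominator in $\zeta_n$ is printed as $\|u_n-u_{n-1}\|$, although the proof needs $\|u_{n-1}-u_{n-2}\|$. Also, only $\eta_n\to0$ is assumed there. This is insufficient with either denominator.

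To see this, take $\mathcal H=\mathbb R$, $T_n=T=I$, $f=0$, $\lambda_n=\delta_n=1/3$ and $\iota_n=1/(n+1)$. Put
$$u_n=\sqrt{n+2},\qquad\Delta_n=u_n-u_{n-1},\qquad e_n=\frac{u_{n+1}}{1-\iota_n/3}-u_n.$$
Choose $\mu_n=(e_n+\Delta_{n-1})/\Delta_n$, $\rho_n=-1$ and $\eta_n=3(e_n+\Delta_{n-1})$. Then $\eta_n\to0$, $\theta_n=\mu_n$, $\zeta_n=-1$ and $v_n=u_n+e_n$. Thus the algorithm generates the unbounded sequence $\{u_n\}$. Condition (C1) is the usual safeguard; see [9].

We now turn to problem (1.1). Neither of the next assumptions requires $\phi$ to be convex.

**Assumption 3.7.** *The function $\phi$ is differentiable, and $\nabla\phi$ is $L$-Lipschitzian ($L>0$) and of class $(S)_+$. Moreover, $\nabla\phi$ is dissipative: there are $\kappa,D>0$ with*
$$\langle\nabla\phi(x),x\rangle\ge\kappa\|x\|^2-D,\quad\forall x\in\mathcal H.$$

**Assumption 3.8.** *The functions $\varphi,\psi$ are as in (1.2), and $\Lambda\ne\emptyset$.*

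Every strongly convex function with a Lipschitzian gradient satisfies Assumption 3.7. Let $\Sigma$ denote the set of stationary points, defined by (1.3).

---

**Algorithm 2** Two-step inertial forward-backward algorithm

**Input:** Any $s>0$, and step sizes $t_n\in(0,2/L_\varphi)$ with $t_n\to t\in(0,2/L_\varphi)$.

**Run** Algorithm 1 with $f=I-s\nabla\phi$ and $T_n=\operatorname{prox}_{t_n\psi}(I-t_n\nabla\varphi)$.

---

**Theorem 3.9.** *Suppose that Assumptions 3.7 and 3.8 and (C1)–(C4) hold. A sequence $\{u_n\}$ generated by Algorithm 2 is relatively compact, and its cluster set $\Omega$ is a connected subset of $\Lambda$. Moreover:*

1. *At least one cluster point is stationary.*
2. *If $\phi(\Sigma)$ has empty interior, then every cluster point is stationary and $\{\phi(u_n)\}$ converges. This hypothesis holds in each of the following cases:*
   - *(a) $\dim\Lambda\le2$;*
   - *(b) $\dim\Lambda=3$ and $\phi$ is $C^3$;*
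   - *(c) $\Lambda$ is a polytope and $\phi$ is $C^\infty$;*
   - *(d) $\phi$ is convex on $\Lambda$.*
3. *If $\Sigma$ is at most countable, then $\{u_n\}$ converges strongly to a stationary point. In particular, if $\phi$ is strictly convex on $\Lambda$, it converges to the unique solution of (1.1).*
4. *Let $\mathcal H=\mathbb R^m$. For almost every $y\in\mathbb R^m$, every sequence generated with $\phi-\langle y,\cdot\rangle$ in place of $\phi$ converges to a stationary point of that function on $\Lambda$.*

*Proof.* The mapping $f$ satisfies Assumption 3.1. The first assertion follows from Lemma 2.4 and Theorem 3.3, and we use the notation of that proof. Define
$$\Theta(x)=\min_{p\in\Lambda}\{\phi(p)+L\|x-p\|^2\}.$$
The function being minimized is $L$-strongly convex in $p$, so it has a unique minimizer $\pi(x)$. Comparing the optimality conditions at two points gives $\|\pi(x)-\pi(x')\|\le2\|x-x'\|$. Hence $\Theta$ and
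$$W(x)=\langle\nabla\phi(x),x-\pi(x)\rangle$$
are continuous.

For $x\in\Lambda$, we have $\phi(\pi(x))+L\|x-\pi(x)\|^2\le\phi(x)$. Together with (2.2), this gives
$$W(x)\ge\tfrac L2\|x-\pi(x)\|^2.$$
Also, $\pi(x)=x$ if and only if (1.3) holds at $x$. Thus $W\ge0$ on $\Lambda$, the zero set of $W$ in $\Lambda$ is $\Sigma$, and $\Theta=\phi$ on $\Sigma$. Taking $p=\pi(u_n)$ in (3.1), we obtain
$$\Theta(u_{n+1})\le\Theta(u_n)-2Ls\,\alpha_nW(u_n)+o(\alpha_n).\tag{3.4}$$

(1) Apply Lemma 2.6 to $V_n=\Theta(u_n)$, with any $\ell$ allowed there. By (3.4), some subsequence satisfies $\Theta(u_n)\to\ell$ and $\limsup W(u_n)\le0$. Its cluster points lie in $\Sigma$ and have $\phi$-value $\ell$. This proves (1), and it also shows that
$$\big(\liminf\Theta(u_n),\ \limsup\Theta(u_n)\big)\subset\phi(\Sigma).\tag{3.5}$$

(2) By (3.5), $\{\Theta(u_n)\}$ converges. Suppose that $x\in\Omega$ and $W(x)>0$. Choose $r,w>0$ such that $W\ge w$ on $B[x,r]$. By (3.1), there is $C>0$ with
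$$\|u_{k+1}-x\|^2\le\|u_k-x\|^2+C\alpha_k,\quad\forall k.$$
Take a large $n$ with $\|u_n-x\|^2\le r^2/2$. Let $n'$ be the first index such that $\sum_{k=n}^{n'-1}\alpha_k>r^2/(2C)$. Then $u_k\in B[x,r]$ for $n\le k<n'$, and (3.4) gives
$$\Theta(u_{n'})\le\Theta(u_n)-\frac{Lswr^2}{2C}.$$
Since $n$ can be arbitrarily large, this contradicts the convergence of $\{\Theta(u_n)\}$. Hence $\Omega\subset\Sigma$. On $\Omega$, the function $\phi=\Theta$ is constant, so $\{\phi(u_n)\}$ converges.

It remains to check (a)–(d). Applying (1.3) and (2.2) at both of two stationary points, we get
$$|\phi(x)-\phi(y)|\le\tfrac L2\|x-y\|^2,\quad\forall x,y\in\Sigma.\tag{3.6}$$

In case (a), Lemma 2.7 shows that $\phi(\Sigma)$ is null.

In case (b), stationary points in the relative interior of $\Lambda$ are critical points of the restriction of $\phi$ to the affine hull. Their values form a null set by Lemma 2.5(1). The relative boundary is covered by countably many Lipschitz graphs over planar sets. On each graph, (3.6) gives the hypothesis of Lemma 2.7. Hence the remaining stationary values are also null.

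In case (c), apply Lemma 2.5(1) on the affine hull of each of the finitely many faces of positive dimension. The vertices add only finitely many values.

In case (d), every stationary point minimizes $\phi$ on $\Lambda$, so $\phi(\Sigma)$ is a single point.

(3) By (2), $\Omega\subset\Sigma$. A nonempty countable connected metric space is a single point. Under strict convexity on $\Lambda$, the set $\Sigma$ consists of the unique minimizer.

(4) The mapping
$$G(z)=\nabla\phi(P_\Lambda z)+z-P_\Lambda z$$
is Lipschitzian. A point $x$ is stationary for $\phi-\langle y,\cdot\rangle$ exactly when $y\in\nabla\phi(x)+N_\Lambda(x)$, that is, when $x\in P_\Lambda(G^{-1}(y))$. By Lemma 2.5(2), this set is at most countable for almost every $y$. The perturbed function still satisfies Assumption 3.7, so (3) applies. □

Part (3) contains the corrected form of [1, Theorem 3.4], with no upper bound on $s$. We next show that case (b) cannot be extended to dimension four.

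**Theorem 3.10.** *In $\mathcal H=\mathbb R^4$, there exist*

- *a $C^\infty$ function $\phi$ satisfying Assumption 3.7,*
- *a convex function $\varphi$ with a $1$-Lipschitzian gradient and a compact set of minimizers $\Lambda$ of dimension four, and*
- *a nonincreasing sequence $\{\iota_n\}$ satisfying (C2),*

*with the following property. Algorithm 2, with $\psi=0$, $s=t_n=1$, $\lambda_n=\delta_n=1/3$, $\eta_n=0$ and suitable starting points, generates a sequence that has a nonstationary cluster point. Moreover, $\{\phi(u_n)\}$ does not converge.*

*Proof.* Choose a $C^\infty$ function $\phi$ equal to $-\|x\|^2/2$ on $B[0,3]$ and to $\|x\|^2/2$ outside $B[0,4]$. It satisfies Assumption 3.7, and $Ax=-x$ on $B[0,3]$.

Let $\Gamma,y_0,y_1$ be as in Lemma 2.8. Put $X=\Gamma([0,1])$, $e=y_0-y_1$, and
$$\Lambda=\operatorname{conv}\big(X\cup B[0,\|y_1\|]\big).$$
This compact set lies in the unit ball and has $0$ in its interior. Write $\sigma_K(x)=\max_{y\in K}\langle x,y\rangle$. By (2.3),
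$$\sigma_\Lambda(x)=\|x\|^2\ \ \forall x\in X,\qquad e\perp y_1,\qquad y_1\in N_\Lambda(z)\ \ \forall z\in[y_1,y_0].\tag{3.7}$$
The midpoint $z^*=y_1+e/2$ is not stationary, because
$$\langle\nabla\phi(z^*),y_0-z^*\rangle=-\|e\|^2/4<0.$$
We shall make the iterates repeatedly climb near $X$ from $y_0$ to $y_1$, and then slide back through $z^*$.

**Step 1. A decreasing sequence of convex sets.** Call $p\in C$ *$\chi$-sharp in $C$* if
$$\langle p,y-p\rangle\le-\chi\|y-p\|,\quad\forall y\in C.\tag{3.8}$$
The points $y$ satisfying this inequality form a convex set.

Put $R_j=1+1/j$. For fixed $j$, define the open set
$$U_j=\{x\in\operatorname{int}(R_j\Lambda):\|x\|^2>\sigma_{R_{j+1}\Lambda}(x)\}.$$
By (3.7), it contains $RX$ whenever $R_{j+1}<R<R_j$.

Choose $R_j>R'>R''>R_{j+1}$, and let $R(t)$ decrease affinely from $R'$ to $R''$ on $[0,1]$. The path $R(t)\Gamma(t)$ lies in $U_j$ and has strictly decreasing norm. It can therefore be written as $r\mapsto r\omega(r)$, with $\omega$ continuous and $\|\omega\|=1$.

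Replace $\omega$ by a uniformly close Lipschitzian map into the unit sphere. Keep its value at the outer end, and turn its value at the inner end by a small positive angle from $y_1$ towards $e$. For a sufficiently close approximation, the path stays in $U_j$. Add the radial segment from $R_jy_0$ to $R'y_0$.

We obtain a Lipschitzian curve $\xi:[r_-,r_+]\to R_j\Lambda$ with $\|\xi(r)\|=r$ and
$$\xi(r_+)=R_jy_0,\qquad\xi(r_-)=R_{j+1}y_1+\vartheta_je+d_jy_1,$$
where $d_j>0$ and $0<\vartheta_j<R_{j+1}/2$.

On this compact curve, $\|x\|^2-\sigma_{R_{j+1}\Lambda}(x)$ has a positive minimum. Also, for $r'<r$,
$$\langle\xi(r),\xi(r')-\xi(r)\rangle\le r(r'-r)\le-\frac{r_-}{\operatorname{Lip}\xi}\|\xi(r')-\xi(r)\|.$$
Hence there is $\chi\in(0,1]$ such that, for every $r$, the point $\xi(r)$ is $\chi$-sharp in
$$\operatorname{conv}\big(R_{j+1}\Lambda\cup\xi([r_-,r])\big).$$

Choose $r_+=r^{(0)}>\dots>r^{(l)}=r_-$ with $\|\xi(r^{(i)})-\xi(r^{(i-1)})\|\le\chi/4$. Round $j$ consists of the sets
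$$\operatorname{conv}\big(R_{j+1}\Lambda\cup\{\xi(r^{(i)}),\dots,\xi(r^{(l)})\}\big),\qquad i=1,\dots,l,$$
with marked points $\xi(r^{(i)})$, followed by the set $R_{j+1}\Lambda$ with marked point $R_{j+1}y_0$.

Concatenate the rounds and put $p_0=R_1y_0$. This gives compact convex sets $B[0,2]\supset C_1\supset C_2\supset\cdots$ with intersection $\Lambda$, and points $p_k\in C_k$. Each index $k$ is of one of two types:

- *Climbing:* $p_k$ is $\chi_k$-sharp in $C_k$, and $\|p_k-p_{k-1}\|\le\chi_k/4$, where $0<\chi_k\le1$.
- *Sliding:* $C_k=R\Lambda$ and $p_k=Ry_0$, where $R=R_{j+1}$. By (3.7), $P_{C_k}p_{k-1}=Ry_1+\vartheta e$, where $\vartheta=\vartheta_j$.

Sliding indices are never consecutive. We can therefore choose $0<\varepsilon_k\le1/(k+1)$, $k\ge0$, such that
$$\varepsilon_{k-1}\le\chi_k/4\ \text{ if $k$ is climbing},\qquad\varepsilon_{k-1}\le\frac{\vartheta\varepsilon_k}{12R}\ \text{ if $k$ is sliding}.$$

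**Step 2. The inner objective.** For weights $0<a_k\le2^{-k}$, to be chosen in Step 4, put
$$\varphi(x)=\frac12\sum_{k\ge1}a_k\operatorname{dist}(x,C_k)^2.$$
This function is convex, its gradient is $1$-Lipschitzian, and its set of minimizers is $\Lambda$. Let $T=I-\nabla\varphi$, and define the truncations
$$S_k=I-\sum_{i\le k}a_i(I-P_{C_i}).$$
Each $S_k$ is nonexpansive and fixes $C_k$.

For $i\le k$, we have $\langle x-P_{C_i}x,x-P_{C_k}x\rangle\ge0$. Hence
$$\|x-S_kx\|\ge a_k\operatorname{dist}(x,C_k).$$

Let $Q_\iota$ denote one step of the algorithm with $S_k$ in place of $T$ and with viscosity weight $\iota$. Put $\alpha=\iota/3$. Suppose that $\|x\|\le3$, $p\in C_k$, $\nu\in N_{C_k}(p)$ and $\|\nu\|\le3$. Then $\langle\nu,x-p\rangle\le3\operatorname{dist}(x,C_k)$. Moreover,
$$6\alpha\operatorname{dist}(x,C_k)-\beta\|x-S_kx\|^2\le\frac{9\alpha^2}{\beta a_k^2}.$$
Lemma 3.2, with $\beta=1/18$ and $M=5$, therefore gives
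$$\|Q_\iota x-p\|^2\le\|x-p\|^2+2\alpha\langle x-\nu,x-p\rangle+M_k\iota^2,\tag{3.9}$$
where $M_k$ is independent of $x,p,\nu,\iota$.

**Step 3. One stage.** Fix $a_1,\dots,a_k$. We claim that, for every sufficiently small $\iota>0$, there is $N$ such that
$$Q_\iota^N\big(B[p_{k-1},\varepsilon_{k-1}]\big)\subset B[p_k,\varepsilon_k/2].\tag{3.10}$$
If $k$ is climbing, we can also require $N\iota\ge1$. If $k$ is sliding, each of these orbits also meets $B[Rz^*,\varepsilon_k/2]$ within the $N$ steps.

*Case 1: $k$ is climbing.* By (3.8), the vector
$$\nu=p_k+\chi_k\frac{x-p_k}{\|x-p_k\|}$$
belongs to $N_{C_k}(p_k)$; for $x=p_k$, take $\nu=p_k$. If $\|x-p_k\|\le\chi_k/2$, then
$$\langle x-\nu,x-p_k\rangle=\|x-p_k\|^2-\chi_k\|x-p_k\|\le-\|x-p_k\|^2.$$
Thus (3.9) becomes
$$\|Q_\iota x-p_k\|^2\le(1-2\alpha)\|x-p_k\|^2+M_k\iota^2.$$
For small $\iota$, the ball $B[p_k,\chi_k/2]$ is invariant, and it contains $B[p_{k-1},\varepsilon_{k-1}]$. Iterating gives (3.10) for all sufficiently large $N$.

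*Case 2: $k$ is sliding.* Put $z_0=P_{C_k}p_{k-1}$. The segment $[p_{k-1},z_0]$ lies in $C_{k-1}$, and on it
$$S_kx-z_0=(1-a_k)(x-z_0).$$
Hence $Q_0^np_{k-1}\to z_0$. The mapping $Q_0$ is nonexpansive, and $Q_\iota\to Q_0$ uniformly on bounded sets as $\iota\to0$. There is therefore $N_0$ such that, for all small $\iota$,
$$Q_\iota^{N_0}\big(B[p_{k-1},\varepsilon_{k-1}]\big)\subset B[z_0,2\varepsilon_{k-1}].$$

Define $z_i=Ry_1+\vartheta(1+\alpha)^ie$ for $0\le i\le N_1$, where $N_1$ is the largest integer with $\vartheta(1+\alpha)^{N_1}\le R$. Then $N_1=O(1/\iota)$. By (3.7), $\nu=Ry_1$ is normal to $C_k$ at each $z_i$. Also,
$$z_{i+1}-z_i=\alpha(z_i-\nu).$$
Use (3.9) with $p=z_{i+1}$ and expand around $z_i$. For $\|x\|\le3$ and $i<N_1$, we get
$$\begin{aligned}\|Q_\iota x-z_{i+1}\|^2&\le\|x-z_i\|^2-2\alpha\langle z_i-\nu,x-z_i\rangle+2\alpha\langle x-\nu,x-z_i\rangle+M_k'\iota^2\\&=(1+2\alpha)\|x-z_i\|^2+M_k'\iota^2,\end{aligned}$$
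with $M_k'$ independent of $\iota$.

Note that $(1+2\alpha)^i\le(1+\alpha)^{2i}\le(R/\vartheta)^2$. For $x\in B[z_0,2\varepsilon_{k-1}]$ and small $\iota$, induction yields
$$\|Q_\iota^ix-z_i\|^2\le(R/\vartheta)^2\big(4\varepsilon_{k-1}^2+M_k'N_1\iota^2\big)\le(\varepsilon_k/4)^2,\qquad0\le i\le N_1.$$
This bound also keeps the orbit in $B[0,3]$, as the induction requires. Finally, $z_{N_1}$ is within $O(\iota)$ of $p_k$. Since $\vartheta<R/2$, some $z_i$ is within $O(\iota)$ of $Rz^*$. The claim follows with $N=N_0+N_1$.

**Step 4. Choice of the weights.** We proceed by induction on $k$. Once $a_1,\dots,a_k$ are fixed, choose $\iota^{(k)}$ and $N^{(k)}$ as in Step 3. We require that $\iota^{(k)}\le1/(k+1)$ and that these weights do not increase with $k$. Since $0\in C_i$ for all $i$,
$$\|Tx-S_kx\|\le\|x\|\sum_{i>k}a_i.$$
The mappings involved are Lipschitzian, and stage $k$ has finitely many steps. Hence there is $b_k>0$ with the following property. If $\sum_{i>k}a_i\le b_k$, replacing $S_k$ by $T$ moves each iterate of that stage by at most $\varepsilon_k/2$, uniformly for starting points in $B[p_{k-1},\varepsilon_{k-1}]$.

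Take $a_1=1/2$ and
$$a_{k+1}=2^{-k-1}\min\{1,b_1,\dots,b_k\}.$$
Then all these tail conditions hold.

Start at $u_{-1}=u_0=u_1=p_0$, and use $\iota_n=\iota^{(k)}$ for $N^{(k)}$ consecutive steps, for $k=1,2,\dots$. The climbing stages guarantee $\sum\iota_n=\infty$, so (C2) holds. By induction, stage $k$ ends in $B[p_k,\varepsilon_k]$, and each sliding stage passes through $B[Rz^*,\varepsilon_k]$.

Since $R_j\to1$ and $\varepsilon_k\to0$, both $y_0$ and $z^*$ are cluster points. The point $z^*$ is not stationary, and $\phi(z^*)-\phi(y_0)=3\|e\|^2/8>0$. □

## 4. Application in data classification

In the extreme learning machine model of [1], the output weights $u\in\mathbb R^m$ solve the LASSO problem
$$\min_u\|\mathbf Hu-\mathbf T\|_2^2+\lambda\|u\|_1,\tag{4.1}$$
where $\mathbf H$ is the hidden-layer matrix, $\mathbf T$ is the target vector and $\lambda>0$. The outer objective used there is $\frac12\|u\|_2^2$. Theorem 3.9 also permits nonconvex selection criteria, such as the sparsity-promoting function
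$$\phi(u)=\frac\kappa2\|u\|_2^2+\sum_{i=1}^m\log(1+u_i^2),\qquad0<\kappa<\tfrac14.\tag{4.2}$$
This function is $C^\infty$ and nonconvex. Its Hessian is bounded and $\langle\nabla\phi(u),u\rangle\ge\kappa\|u\|_2^2$, so Assumption 3.7 holds.

Let $u^*$ solve (4.1). Strict convexity of the squared norm shows that all solutions have the same image under $\mathbf H$. Hence
$$\Lambda=\{u:\mathbf Hu=\mathbf Hu^*,\ \|u\|_1\le\|u^*\|_1\},$$
which is a polytope.

Suppose that (C1)–(C4) hold. By Theorem 3.9(2c), for any number of hidden nodes, every cluster point of Algorithm 2 solves (4.1) and is stationary for (4.2) on $\Lambda$. By Theorem 3.9(4), adding a random linear term with an absolutely continuous distribution, however small, makes the whole sequence converge almost surely to a stationary point of the perturbed problem. These are convergence guarantees; we report no numerical experiments.

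## 5. Conclusions

With the corrected inertial safeguard, the two-step inertial viscosity algorithm does not need a contraction. Among mappings satisfying Assumption 3.1, strict pseudomonotonicity of $I-f$ is necessary and sufficient for strong convergence to a limit independent of the starting points, for all admissible families.

For smooth outer objectives satisfying Assumption 3.7, all cluster points are stationary when the inner solution set has dimension at most three, and this can fail in dimension four. The viscosity weights in the counterexample are constructed together with the problem. We have not determined whether the same failure occurs for a prescribed schedule such as $\iota_n=1/(n+1)$.

## References

1. P. Sae-jia, S. Suantai, A new two-step inertial algorithm for solving convex bilevel optimization problems with application in data classification problems, *AIMS Math.*, **9** (2024), 8476–8496.
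2. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
3. A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.
4. T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.
5. W. Takahashi, Viscosity approximation methods for countable families of nonexpansive mappings in Banach spaces, *Nonlinear Anal.*, **70** (2009), 719–734.
6. I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, In: *Inherently parallel algorithms in feasibility and optimization and their applications*, Elsevier, 2001, 473–504.
7. I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, *Numer. Funct. Anal. Optim.*, **25** (2004), 619–655.
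8. S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640–660.
9. Y. Shehu, P. T. Vuong, A. Zemkoho, An inertial extrapolation method for convex simple bilevel optimization, *Optim. Methods Softw.*, **36** (2021), 1–19.
10. M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.*, **14** (2007), 227–237.
11. R. Merchav, S. Sabach, M. Teboulle, Dynamic FISTA for convex composite bi-level optimization, arXiv:2407.21221.
12. J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari, On the complexity of finding stationary points in nonconvex simple bilevel optimization, preprint, 2025.
13. R. Merchav, S. Sabach, A first-order method for nonconvex simple bi-level optimization, arXiv:2611.39663.
14. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
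15. D. Davis, D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.*, **29** (2019), 207–239.
16. M. Benaïm, J. Hofbauer, S. Sorin, Stochastic approximations and differential inclusions, *SIAM J. Control Optim.*, **44** (2005), 328–348.
17. H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514–517.
18. S. Ferry, When $\varepsilon$-boundaries are manifolds, *Fund. Math.*, **90** (1976), 199–210.
19. J. H. G. Fu, Tubular neighborhoods in Euclidean spaces, *Duke Math. J.*, **52** (1985), 1025–1046.
20. J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, **195** (2022), 553–603.
21. D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM J. Optim.*, **26** (2016), 513–534.
22. K. Nakajo, K. Shimoji, W. Takahashi, Strong convergence to common fixed points of families of nonexpansive mappings in Banach spaces, *J. Nonlinear Convex Anal.*, **8** (2007), 11–34.
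23. F. E. Browder, Nonlinear elliptic boundary value problems and the generalized topological degree, *Bull. Amer. Math. Soc.*, **76** (1970), 999–1005.
24. S. Karamardian, S. Schaible, Seven kinds of monotone maps, *J. Optim. Theory Appl.*, **66** (1990), 37–46.
25. K. Goebel, W. A. Kirk, *Topics in metric fixed point theory*, Cambridge University Press, 1990.
26. L. Bussaban, S. Suantai, A. Kaewkhao, A parallel inertial S-iteration forward-backward algorithm for regression and classification problems, *Carpathian J. Math.*, **36** (2020), 35–44.
27. A. Sard, The measure of the critical values of differentiable maps, *Bull. Amer. Math. Soc.*, **48** (1942), 883–890.
28. L. C. Evans, R. F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, 1992.
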